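\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\bx}{\mathbb{X}}
\newcommand{\bu}{\mathbb{U}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\wc}{\mathcal{W}_1}
\newcommand{\hc}{\hat c}
\newcommand{\hg}{\hat g}
\newcommand{\hh}{\hat h}
\newcommand{\he}{\hat e}
\newcommand{\hgam}{\hat\gamma}
\newcommand{\norm}[1]{\Vert #1\Vert_{\infty}}
\DeclareMathOperator{\osc}{osc}
\newcommand{\mypara}[1]{\par\medskip\noindent\textbf{\textit{#1}}\quad}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
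\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Robustness to Model Approximation by Cost Modification]
{Robustness to Model Approximation in MDPs:\\ A Short Proof by Cost Modification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhou, Song and Y\"uksel bounded the loss incurred when a Markov decision
process is run with a policy computed from an approximate model. Their main
results are seven inequalities, proved separately for discounted cost, for
average cost under minorization, and for average cost by the
vanishing-discount method. We prove all seven by one short argument. The
policy in question is exactly optimal for the true dynamics once the cost is
suitably modified, so its loss is controlled by the size of the modification.
The argument treats all discount factors in $(0,1]$ together. It also removes
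an error term from the two minorization bounds and a Lipschitz hypothesis from
the vanishing-discount theorem. A two-state example shows that the resulting
bounds are attained.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the price of designing a controller with the wrong model.
An optimal policy is computed for an approximate cost and an approximate
transition kernel, and is then used on the true system. Zhou, Song and
Y\"uksel \cite{ZSY} bound the excess cost by the error that the approximate
kernel makes in integrating a value function, and hence by a Wasserstein-1
distance. These bounds, Theorems 2.7--2.9 of \cite{ZSY}, are the main results
of that paper and the basis of its sample-complexity estimates.

Our purpose is to give a simpler proof of them. Two models with the same
kernel are trivial to compare, because raising the cost by at most $a$ per
step raises the mean cost of every policy by at most $a$. We reduce the
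general problem to this case by moving the error of the kernel into the cost.

\subsection{Notation for Markov Decision Processes}

Let $\bx$ and $\bu$ be Polish spaces of states and actions. An MDP $(c,\ct)$
consists of a bounded measurable cost $c:\bx\times\bu\to\bR$ and a stochastic
kernel $\ct(dy|x,u)$. For bounded measurable $f:\bx\to\bR$ we write
$\ct f(x,u):=\int f(y)\,\ct(dy|x,u)$, and we regard $f$ also as a function of
$(x,u)$. For any bounded function, $\osc f:=\sup f-\inf f$.

Admissible policies $\pi$ may be randomized and history dependent. A measurable
map $\gamma:\bx\to\bu$ is identified with the stationary policy
$U_t=\gamma(X_t)$. For $\beta\in(0,1]$, put $s_n:=\sum_{t<n}\beta^t$ and
\[
V(c,\ct,\pi)(x):=\limsup_{n\to\infty}\frac1{s_n}\,
\Exp_x^{\ct,\pi}\sum_{t<n}\beta^tc(X_t,U_t),
\qquad V^*(c,\ct):=\inf_\pi V(c,\ct,\pi).
\]
This covers both criteria of \cite{ZSY}.
\begin{itemize}
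\item[(a)] \textbf{Discounted cost.} For $\beta<1$ we have
$V=(1-\beta)J_\beta$ and $V^*=(1-\beta)J^*_\beta$, where $J_\beta$ is the
expected total discounted cost and $J_\beta^*$ is its infimum over policies.
\item[(b)] \textbf{Average cost.} For $\beta=1$, $V=J_\infty$ is the long-run
average cost and $V^*=J^*_\infty$ is its infimum.
\end{itemize}
The weights $\beta^t/s_n$ sum to one. Therefore, for every constant $a$ and
every policy $\pi$,
\begin{equation}\label{eq:mono}
c\le c'+a\quad\Longrightarrow\quad
V(c,\ct,\pi)\le V(c',\ct,\pi)+a\quad\text{and}\quad
V^*(c,\ct)\le V^*(c',\ct)+a .
\end{equation}

\subsection{Problem, Organization, and Contributions}

Let $(c,\ct)$ be the reference MDP and $(\hc,\cs)$ an approximation on the same
spaces. Let $\hgam$ be a stationary policy attaining the minimum in the
optimality equation of $(\hc,\cs)$. We wish to bound the normalized
\emph{robustness error}
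\begin{equation}\label{eq:R}
R:=\norm{V(c,\ct,\hgam)-V^*(c,\ct)} .
\end{equation}
The difference inside the norm is nonnegative, so only upper bounds on
$V(c,\ct,\hgam)$ are needed.

\mypara{Organization.} Section \ref{sec:main} contains the proof and Section
\ref{sec:sharp} the example. Appendix \ref{app} constructs the value functions
that appear in the statements of \cite{ZSY}. No result of \cite{ZSY} is used.

\mypara{Contributions.}
\begin{itemize}
\item[(i)] We prove one robustness theorem for all $\beta\in(0,1]$ (Theorem
\ref{thm:main}). The whole argument consists of a telescoping sum (Lemma
\ref{lem:verif}), two modifications of the cost, and a one-line oscillation
estimate.
\item[(ii)] Theorems 2.7--2.9 of \cite{ZSY} follow by substitution
(Corollaries \ref{cor:disc}--\ref{cor:van}). The average-cost statements come
out stronger: the term comparing the two minorizing measures disappears, and
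the kernels need not be jointly Lipschitz in state and action.
\item[(iii)] We show that the bounds are attained, and that in the
minorization bound it is the \emph{approximate} kernel whose minorization
matters (Example \ref{ex}).
\end{itemize}

\subsection{Literature Review}

We describe the existing proofs first, and then the ideas we borrow.

\mypara{Robustness bounds.} Quantitative comparison of dynamic programs goes
back at least to Whitt \cite{Whitt} and M\"uller \cite{Muller}. Gordienko and
coauthors studied the robustness error for discounted cost \cite{GS98} and for
average cost \cite{GLM09}, and obtained bounds uniform in $\beta$ under
ergodicity assumptions \cite{GS00}. Bozkurt, Mahajan, Nayyar and Ouyang
\cite[Theorem 2]{BMNO} prove weighted-norm forms of \eqref{eq:d1} and
\eqref{eq:d3} below. They combine a contraction estimate for a fixed policy
with another for the optimal value. Their results allow unbounded costs, which
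we do not treat.

The discounted proof in \cite{ZSY} follows the same plan. Under minorization,
\cite{ZSY} solves a third fixed-point equation, for $\hgam$ under $\ct$, and
compares three relative value functions. The vanishing-discount bound there
rests on a continuity theorem obtained by letting $\beta\uparrow1$. Its sharper
form needs an equicontinuity argument on $\bx\times\bu$, which is where the
joint Lipschitz hypothesis enters. Our proof needs neither a policy-evaluation
equation nor a passage to the limit in the error bounds. The saving is largest
for average cost, since the earlier discounted proofs are already fairly short.

\mypara{Borrowed ideas.} The observation that a change of cost can compensate
exactly for a wrong kernel is taken from Gros and Zanon \cite[Theorem 1]{GZ};
see also \cite{KZG}. They use it to recover the true optimal policy from a wrong
model. We use it, mostly in the opposite direction, to estimate an error. Lemma
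\ref{lem:verif} is the classical verification argument \cite[Section 5.2]{HLL}.
The average-cost proofs of \cite{ZSY} use a one-sided form of it in a step
equivalent to the first inequality of \eqref{eq:chain}, and similar telescoping
gives sensitivity bounds for finite MDPs, as in \cite[Lemma 32]{BG}. Bounding
the loss of a greedy policy by the error in its action values is in the spirit
of Singh and Yee \cite{SY}. Contraction of the oscillation under minorization
is standard \cite[Chapter 3]{HL}. What we contribute is the way these tools
are combined, and the strengthenings that result.

\subsection{Regularity Conditions}

Let $d$ be the metric of $\bx$. For bounded measurable $f$, set
\[
d_f(\ct,\cs):=\norm{\ct f-\cs f},\qquad
d_{\wc}(\ct,\cs):=\sup_{x,u}\wc\bigl(\ct(\cdot|x,u),\cs(\cdot|x,u)\bigr),
\]
where $\wc$ is the Wasserstein-1 distance. If $f$ is $L$-Lipschitz, then
\begin{equation}\label{eq:W}
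d_f(\ct,\cs)\le L\,d_{\wc}(\ct,\cs).
\end{equation}
A kernel $\ct$ is \emph{$\epsilon$-minorized}, for $\epsilon\in[0,1]$, if there
is a probability measure $\rho$ with $\ct(\cdot|x,u)\ge\epsilon\rho$ for all
$(x,u)$. Every kernel is $0$-minorized. Since $\ct(\cdot|x,u)-\epsilon\rho$ is a
nonnegative measure of mass $1-\epsilon$, an $\epsilon$-minorized kernel
satisfies
\begin{equation}\label{eq:osc}
\osc(\ct f)\le(1-\epsilon)\osc f .
\end{equation}

The next two hypotheses come from \cite{ZSY}. We use them only to produce
solutions of the optimality equations.

\begin{assumption}\label{as:basic}
The space $\bu$ is compact, $c$ is bounded and continuous, and $\ct f$ is
continuous on $\bx\times\bu$ for every $f\in C_b(\bx)$.
\end{assumption}

\begin{assumption}\label{as:van}
The space $\bx$ is compact, and $J^*_{\alpha}(c,\ct)$ is $L$-Lipschitz for all
discount factors $\alpha<1$ sufficiently close to $1$.
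\end{assumption}

\section{Robustness by Cost Modification}\label{sec:main}

Subsection \ref{sub:oe} puts the two optimality equations in a common form.
Subsections \ref{sub:cont} and \ref{sub:rob} compare the optimal values and
bound the robustness error. Subsection \ref{sub:lip} expresses the bounds
through the Lipschitz constants of the model.

\subsection{Optimality Equations}\label{sub:oe}

Fix $\beta\in(0,1]$.

\begin{definition}
Let $g\in\bR$, let $h:\bx\to\bR$ be bounded and measurable, and let
$\gamma:\bx\to\bu$ be measurable. The triplet $(g,h,\gamma)$ is
\emph{canonical} for $(c,\ct)$ if
\begin{equation}\label{eq:oe}
c+\beta\ct h\ \ge\ g+h\quad\text{on }\bx\times\bu,
\qquad\text{with equality when }u=\gamma(x).
\end{equation}
\end{definition}

For $\beta<1$ and $g=0$ this is the discounted-cost optimality equation. For
$\beta=1$ it is the average-cost optimality equation.

\begin{lemma}\label{lem:verif}
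If $(g,h,\gamma)$ is canonical for $(c,\ct)$, then
$V(c,\ct,\gamma)=V^*(c,\ct)=g+(1-\beta)h$.
\end{lemma}

\begin{proof}
Under any policy, $\Exp_x\,\ct h(X_t,U_t)=\Exp_x\,h(X_{t+1})$. Evaluate
\eqref{eq:oe} at $(X_t,U_t)$, multiply by $\beta^t$, and sum to get
\[
\Exp_x\sum_{t<n}\beta^tc(X_t,U_t)\ \ge\ s_ng+h(x)-\beta^n\Exp_x h(X_n),
\]
with equality under $\gamma$. Divide by $s_n$, and use $1/s_n\to1-\beta$ and
$\beta^n/s_n\to0$.
\end{proof}

The theorems of \cite{ZSY} are phrased in terms of three particular solutions
$h$. The following standard lemma, proved in Appendix \ref{app}, identifies
them.

\begin{lemma}\label{lem:exist}
Under Assumption \ref{as:basic}, each of the following functions exists and is
the second entry of a canonical triplet for $(c,\ct)$.

\noindent\textbf{(a).} For $\beta<1$: the function $J^*_\beta(c,\ct)$, with
$g=0$.

\noindent\textbf{(b).} For $\beta=1$ and $\ct\ge\epsilon\rho$ with
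$\epsilon>0$: the unique solution $h^*_{c,\ct,\epsilon}\in C_b(\bx)$ of
$h=\min_u\{c+\ct h-\epsilon\int h\,d\rho\}$.

\noindent\textbf{(c).} For $\beta=1$, under Assumption \ref{as:van}: any
pointwise limit $h^*_{c,\ct}$ of
$J^*_{\alpha_n}(c,\ct)-J^*_{\alpha_n}(c,\ct)(z)$, where $z\in\bx$ and
$\alpha_n\uparrow1$. Such a limit is $L$-Lipschitz.
\end{lemma}

As in \cite{ZSY}, ``the optimal policy'' of a model means the third entry of
such a triplet; any choice is allowed. For $\beta<1$ this includes every
stationary $\gamma$ that is optimal from all initial states, because
$J_\beta(c,\ct,\gamma)=c+\beta\ct J_\beta(c,\ct,\gamma)$ at $u=\gamma(x)$ by
the Markov property.

\subsection{Continuity of the Optimal Value in the Model}\label{sub:cont}

From now on, $(g,h,\gamma)$ and $(\hg,\hh,\hgam)$ are arbitrary canonical
triplets for $(c,\ct)$ and $(\hc,\cs)$. No regularity is assumed unless stated.
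The one-step errors of the approximation on $h$ and on $\hh$ are
\[
e:=\hc-c+\beta(\cs h-\ct h),\qquad \he:=\hc-c+\beta(\cs\hh-\ct\hh).
\]
They satisfy
\begin{equation}\label{eq:e}
\norm{e}\le\norm{c-\hc}+\beta\,d_h(\ct,\cs),\qquad
\norm{\he}\le\norm{c-\hc}+\beta\,d_{\hh}(\ct,\cs).
\end{equation}

\begin{theorem}\label{thm:cont}
$\norm{V^*(\hc,\cs)-V^*(c,\ct)}\le\min\{\norm e,\norm{\he}\}$.
\end{theorem}

\begin{proof}
Since $(c+\he)+\beta\ct\hh=\hc+\beta\cs\hh$, the triplet $(\hg,\hh,\hgam)$ is
also canonical for $(c+\he,\ct)$. Lemma \ref{lem:verif} gives
\begin{equation}\label{eq:key}
V(c+\he,\ct,\hgam)=V^*(c+\he,\ct)=V^*(\hc,\cs).
\end{equation}
By \eqref{eq:mono}, the middle term is within $\norm{\he}$ of $V^*(c,\ct)$.
Exchanging the two models replaces $\he$ by $-e$ and gives the other bound.
\end{proof}

Together with \eqref{eq:e} and \eqref{eq:W}, this already contains the three
continuity theorems of \cite[Theorems 2.4--2.6]{ZSY}.

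\subsection{Bounds on the Robustness Error}\label{sub:rob}

\begin{theorem}\label{thm:main}
For every $\beta\in(0,1]$, the robustness error \eqref{eq:R} satisfies
\begin{equation}\label{eq:A}
R\le\norm{\he}+\min\{\norm e,\norm{\he}\}.
\end{equation}
If $\cs$ is $\epsilon$-minorized and $\beta(1-\epsilon)<1$, then also
\begin{equation}\label{eq:B}
R\le\frac{2\norm e}{1-\beta(1-\epsilon)} .
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Proof of \eqref{eq:A}.} By \eqref{eq:mono} and \eqref{eq:key},
\begin{equation}\label{eq:chain}
V(c,\ct,\hgam)\le V(c+\he,\ct,\hgam)+\norm{\he}=V^*(\hc,\cs)+\norm{\he}.
\end{equation}
Now apply Theorem \ref{thm:cont}.

\smallskip\noindent\textbf{Proof of \eqref{eq:B}.} Consider the difference of
the left-hand sides of the two optimality equations, and the difference of
their minima over $u$:
\[
D:=(\hc+\beta\cs\hh)-(c+\beta\ct h),\qquad m:=(\hg+\hh)-(g+h).
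\]
A difference of minima lies between the infimum and the supremum of the
difference, so
\begin{equation}\label{eq:m}
\inf D\le m\le\sup D .
\end{equation}
Next,
\[
(c+D-m)+\beta\ct h=\hc+\beta\cs\hh-m\ \ge\ \hg+\hh-m=g+h,
\]
with equality when $u=\hgam(x)$. Thus $(g,h,\hgam)$ is canonical for
$(c+D-m,\ct)$, and Lemma \ref{lem:verif} gives
\[
V(c+D-m,\ct,\hgam)=g+(1-\beta)h=V^*(c,\ct).
\]
Since $m-D\le\osc D$ by \eqref{eq:m}, it follows from \eqref{eq:mono} that
$R\le\osc D$.

Finally, $D=e+\beta\cs(\hh-h)$, and $\osc(\hh-h)=\osc m\le\osc D$ by
\eqref{eq:m}. Hence \eqref{eq:osc} yields
\[
\osc D\le2\norm e+\beta(1-\epsilon)\osc D .
\]
As $D$ is bounded, this proves \eqref{eq:B}.
\end{proof}

The main results of \cite{ZSY} are obtained by inserting \eqref{eq:e} into
Theorem \ref{thm:main}, for each of the triplets in Lemma \ref{lem:exist}.

\subsubsection{Discounted-cost Criterion}

\begin{corollary}[{\cite[Theorem 2.7]{ZSY}}]\label{cor:disc}
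Let $\beta<1$ and let both MDPs satisfy Assumption \ref{as:basic}. Write
$v:=J^*_\beta(c,\ct)$ and $\hat v:=J^*_\beta(\hc,\cs)$. Then
\begin{align}
\norm{J_\beta(c,\ct,\hgam)-v}&\le\frac{2}{(1-\beta)^2}\norm{c-\hc}
+\frac{2\beta}{(1-\beta)^2}\,d_v(\ct,\cs),\label{eq:d1}\\
\norm{J_\beta(c,\ct,\hgam)-v}&\le\frac{2}{1-\beta}\norm{c-\hc}
+\frac{\beta}{1-\beta}\bigl(d_v(\ct,\cs)+d_{\hat v}(\ct,\cs)\bigr),\label{eq:d2}\\
\norm{J_\beta(c,\ct,\hgam)-v}&\le\frac{2}{1-\beta}\norm{c-\hc}
+\frac{2\beta}{1-\beta}\,d_{\hat v}(\ct,\cs).\label{eq:d3}
\end{align}
\end{corollary}

\begin{proof}
Take $h=v$ and $\hh=\hat v$. The left-hand side equals $R/(1-\beta)$. The first
bound follows from \eqref{eq:B} with $\epsilon=0$. The other two follow from
the two terms of the minimum in \eqref{eq:A}.
\end{proof}

\subsubsection{Average-cost Criterion}

Here $\beta=1$, so $R=\norm{J_\infty(c,\ct,\hgam)-J^*_\infty(c,\ct)}$.

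\begin{corollary}[Strengthening of {\cite[Theorem 2.8]{ZSY}}]\label{cor:min}
Let both MDPs satisfy Assumption \ref{as:basic}, with $\ct\ge\epsilon\rho$ and
$\cs\ge\epsilon\tau$ for probability measures $\rho,\tau$ and some
$\epsilon>0$. Write $h:=h^*_{c,\ct,\epsilon}$ and
$\hh:=h^*_{\hc,\cs,\epsilon}$. Then
\[
R\le\frac2\epsilon\bigl(\norm{c-\hc}+d_h(\ct,\cs)\bigr)
\qquad\text{and}\qquad
R\le2\norm{c-\hc}+d_h(\ct,\cs)+d_{\hh}(\ct,\cs).
\]
\end{corollary}

\begin{proof}
Use \eqref{eq:B} and \eqref{eq:A}, respectively.
\end{proof}

\begin{corollary}[Strengthening of {\cite[Theorem 2.9]{ZSY}}]\label{cor:van}
Let both MDPs satisfy Assumptions \ref{as:basic} and \ref{as:van} with the same
$L$. Write $h:=h^*_{c,\ct}$ and $\hh:=h^*_{\hc,\cs}$. Then
\[
R\le2\norm{c-\hc}+d_h(\ct,\cs)+d_{\hh}(\ct,\cs)
\le2\norm{c-\hc}+2L\,d_{\wc}(\ct,\cs).
\]
\end{corollary}

\begin{proof}
Use \eqref{eq:A} and then \eqref{eq:W}.
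\end{proof}

\begin{remark}[Comparison with the original statements]
In \cite{ZSY}, the two bounds of Corollary \ref{cor:min} carry the additional
terms $2\Delta$ and $2\epsilon\Delta$, respectively, where
$\Delta=|\int h\,d\rho-\int h\,d\tau|$. The first inequality of Corollary
\ref{cor:van} is proved there under the further hypothesis that both kernels
are $\wc$-Lipschitz jointly in $(x,u)$.
\end{remark}

\subsection{Bounds under Lipschitz Regularity}\label{sub:lip}

For completeness we derive the Wasserstein form of the bounds, as in
\cite[Section 2.4]{ZSY}. The Lipschitz estimate in the proof is due to Hinderer
\cite{Hinderer}.

\begin{assumption}\label{as:lip}
Assumption \ref{as:basic} holds, and there are constants $K_c,K_\ct\ge0$ with
$\beta K_\ct<1$ such that, for all $x,y,u$,
\[
|c(x,u)-c(y,u)|\le K_c\,d(x,y),\qquad
\wc\bigl(\ct(\cdot|x,u),\ct(\cdot|y,u)\bigr)\le K_\ct\,d(x,y).
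\]
If $\beta=1$, then either $\bx$ is compact or $\ct$ is minorized with a positive
constant.
\end{assumption}

\begin{corollary}
Let $(c,\ct)$ satisfy Assumption \ref{as:lip} and put
$L:=K_c/(1-\beta K_\ct)$. If $\cs$ is $\epsilon$-minorized and
$\beta(1-\epsilon)<1$, then
\[
R\le\frac{2\norm{c-\hc}+2\beta L\,d_{\wc}(\ct,\cs)}{1-\beta(1-\epsilon)} .
\]
If instead $(\hc,\cs)$ also satisfies Assumption \ref{as:lip}, with
corresponding constant $\hat L$ and with its triplet taken from Lemma
\ref{lem:exist}, then
$R\le2\norm{c-\hc}+\beta(L+\hat L)\,d_{\wc}(\ct,\cs)$.
\end{corollary}

\begin{proof}
The contraction \eqref{eq:op} maps $L$-Lipschitz functions to functions with
Lipschitz constant at most $K_c+\beta K_\ct L=L$. The $L$-Lipschitz functions
form a nonempty closed subset of $C_b(\bx)$, which therefore contains the fixed
point. So $h$ is $L$-Lipschitz in cases (a) and (b) of Lemma \ref{lem:exist}.
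If $\beta=1$ and $\bx$ is compact, case (a) for each discount factor
$\alpha<1$ verifies Assumption \ref{as:van}, so $h$ is $L$-Lipschitz in case
(c) too. The same reasoning applies to $\hh$ in the second claim. Combine
Theorem \ref{thm:main} with \eqref{eq:e} and \eqref{eq:W}.
\end{proof}

\section{Sharpness of the Bounds}\label{sec:sharp}

One family of two-state models shows that the constants in Theorem
\ref{thm:main} cannot be lowered and that its hypotheses are needed.

\begin{example}\label{ex}
Let $\bx=\{0,1\}$, $\bu=\{a,b\}$, $A>0$ and $\epsilon\in[0,1]$, and put
$\lambda:=\beta(1-\epsilon)$. Define the models by
\[
\begin{array}{c|cc|cc}
(x,u)&c&\ct&\hc&\cs\\\hline
(0,a)&1&\delta_0&2&(1-\epsilon)\delta_0+\epsilon\delta_1\\
(0,b)&1+A&\delta_0&A&\delta_1\\
(1,a),\ (1,b)&1&\delta_0&0&\delta_1
\end{array}
\]
The kernel $\ct$ is $1$-minorized and $\cs$ is $\epsilon$-minorized. The
reference model has the canonical triplet $g=1$, $h=0$, $\gamma\equiv a$, so
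$\norm e=\norm{c-\hc}=1$. The choice $\hg=0$, $\hh(0)=A$, $\hh(1)=0$,
$\hgam\equiv b$ is canonical for $(\hc,\cs)$ exactly when $2+\lambda A\ge A$.
For this choice, $R=A$ and $\norm{\he}=1+\beta A$.
\begin{itemize}
\item[(i)] If $\lambda<1$, then $A=2/(1-\lambda)$ gives equality in
\eqref{eq:B}. If moreover $\epsilon=0$, it gives equality in \eqref{eq:A}. In
particular, the factors $2/(1-\beta)^2$ in \eqref{eq:d1} and $2/\epsilon$ in
Corollary \ref{cor:min}, which multiply $\norm{c-\hc}$, are optimal.
\item[(ii)] If $\beta=1$ and $\epsilon=0$, every $A$ is allowed. So
minorization of $\ct$ alone gives no bound on $R$ in terms of $\norm e$.
\item[(iii)] If $\beta=1$ and $\epsilon>0$, every policy has average cost zero
in $(\hc,\cs)$. For $A>2/\epsilon$, the policy $\hgam\equiv b$ is thus
average-cost optimal but violates \eqref{eq:B}. The convention that $\hgam$
attains the minimum in the optimality equation cannot be dropped.
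\end{itemize}
\end{example}

\section{Concluding Remarks}

Both bounds of Theorem \ref{thm:main} come from finding a cost for which
$\hgam$ is optimal under the true kernel. Keeping the function $\hh$ leads to
the cost $c+\he$, and keeping $h$ leads to $c+D-m$. Neither construction
distinguishes discounted from average cost.

We have not revisited the statistical estimates in Sections 3 and 4 of
\cite{ZSY}, which take the robustness bounds as input. Since Theorem
\ref{thm:main} asks only for canonical triplets, it applies directly to the
piecewise constant models used there, whose kernels are in general not weakly
continuous.

\appendix
\section{Proof of Lemma \ref{lem:exist}}\label{app}

The arguments are classical; compare \cite{HL,HLL}. We use the following
selection theorem \cite[Appendix D]{HLL}. If $\bu$ is compact and
$Q:\bx\times\bu\to\bR$ is bounded and continuous, then $\min_uQ(\cdot,u)$ is
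continuous, and some measurable $\gamma:\bx\to\bu$ attains the minimum at every
state. Under Assumption \ref{as:basic}, it therefore suffices to show that the
stated function $h$ lies in $C_b(\bx)$ and satisfies
$g+h=\min_u\{c+\beta\ct h\}$ for some constant $g$.

\smallskip\noindent\textbf{Parts (a) and (b).} In part (a), take $\epsilon=0$
and any $\rho$. The map
\begin{equation}\label{eq:op}
f\ \longmapsto\ \min_{u}\Bigl\{c+\beta\Bigl(\ct f-\epsilon\int f\,d\rho\Bigr)\Bigr\}
\end{equation}
sends $C_b(\bx)$ into itself. It is a contraction with modulus
$\beta(1-\epsilon)<1$, since $\ct(\cdot|x,u)-\epsilon\rho$ is nonnegative with
mass $1-\epsilon$. Its unique fixed point $h$ solves the required equation with
$g=\beta\epsilon\int h\,d\rho$. In part (a) we have $g=0$, so
$h=J^*_\beta(c,\ct)$ by Lemma \ref{lem:verif}.

\smallskip\noindent\textbf{Part (c).} Let $\alpha_n\uparrow1$, and write
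$v_n:=J^*_{\alpha_n}(c,\ct)$, $h_n:=v_n-v_n(z)$ and
$g_n:=(1-\alpha_n)v_n(z)$. By part (a),
\[
g_n+h_n=\min_u\{c+\alpha_n\ct h_n\}.
\]
We have $|g_n|\le\norm c$ and $h_n(z)=0$, and $h_n$ is $L$-Lipschitz on the
compact space $\bx$ for large $n$. By the Arzel\`a--Ascoli theorem, along a
subsequence $g_n\to g$ and $h_n\to h$ uniformly, with $h$ being $L$-Lipschitz.
Then $\alpha_n\ct h_n\to\ct h$ uniformly, so $g+h=\min_u\{c+\ct h\}$. If the
original sequence $h_n$ converges pointwise, its limit is this $h$. \qed

\end{document}
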